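\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\d{\mathrm{d}}
\def\VaR{\mathrm{VaR}}
\def\eqd{\stackrel{d}{=}}
\newcommand{\Fbar}{\overline F}
\newcommand{\Gbar}{\overline G}
\newcommand{\Hbar}{\overline H}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\Large\textbf{VaR Under Mergers: Super-Additivity at Every Level for Independent Super-Pareto Portfolios}}
\author{Claude}
\date{Autonomous unpublished manuscript}
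\maketitle
\vspace{-1.5cm}

\begin{abstract}
\noindent
The Value-at-Risk (VaR) of a pool of independent infinite-mean Pareto risks is known to exceed, at every level, the sum of the VaRs of its single risks. This does not decide whether merging two existing pools costs capital. We prove that such a merger never lowers VaR, at any level, for disjoint portfolios of independent super-Pareto risks with arbitrary sizes and different laws. The portfolios may also contain independent positive stable risks, inverse gamma risks of index at most one, and compound Poisson lines whose claim law $G$ has a non-increasing density on $(0,\infty)$ with $x(1-G(x))$ non-decreasing. The proof rests on the function $\E[\min(X,x)]-\E[X\mid X\le x]$. Independent risks that are bounded below and for which this function is non-decreasing are VaR super-additive at every level, and the monotonicity survives the addition of any independent risk listed above. For lines made of independent Pareto~(II) claims we obtain exact thresholds. With fixed or independent Poisson claim counts, no merger lowers VaR at any level if and only if all tail indices are at most one. With a common index, the same holds for all counts independent of the claims if and only if the index is at most a constant $\alpha^*$, which we characterize and locate in $[0.7,0.75)$.
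\end{abstract}

\section{Introduction}

\subsection{Motivation and related literature}

The sub-additivity axiom of \citet{Artzner} asks that a merger should not raise the required capital. For losses with infinite mean, Value-at-Risk (VaR) can violate it at all confidence levels at once. \citet{CEW} proved that
\begin{equation}\label{eq:single}
\VaR_p\Big[\sum_{i=1}^nX_i\Big]\ \ge\ \sum_{i=1}^n\VaR_p[X_i],\qquad \forall p\in(0,1),
\end{equation}
for independent and identically distributed (iid) \emph{super-Pareto} risks. These are the non-constant, non-decreasing convex functions of a Pareto variable of index one. Further classes of laws were found by \citet{Arab}, \citet{Mueller}, \citet{Vincent} and \citet{ChenShneer}. \citet{Mohammed} gave a criterion for \eqref{eq:single} that covers heterogeneous one-sided risks. Building on \citet{Imamura}, that paper also showed that a non-co-monotonic vector of such risks satisfying \eqref{eq:single} has at least two infinite-mean components. Most recently, \citet{CLW} established \eqref{eq:single} for independent heterogeneous risks that are completely subscalable or super-Cauchy, and for some that are inverted subadditive.

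The parties to an actual merger are already portfolios. Writing $S_J=\sum_{i\in J}X_i$, the relevant inequality is
\begin{equation}\label{eq:merger}
\VaR_p[S_{J\cup K}]\ \ge\ \VaR_p[S_J]+\VaR_p[S_K],\qquad \forall p\in(0,1),\quad J\cap K=\emptyset .
\end{equation}
It says that the cost game $J\mapsto\VaR_p[S_J]$ is super-additive, so that splitting a firm, in whatever way, never raises its total capital. \citet{Mohammed} asks what global super-additivity implies for risk sharing and capital allocation among lines, and \eqref{eq:merger} is a first thing one needs to know there.

Inequality \eqref{eq:merger} implies \eqref{eq:single}, whereas \eqref{eq:single} only gives a common lower bound for the two sides of \eqref{eq:merger}. Nor can one apply the criteria above to the pair $(S_J,S_K)$, since a sum of two independent Pareto risks of index one belongs to none of those classes (Example~\ref{ex:sum}). The available cases of \eqref{eq:merger} rely on a common law. Equally weighted iid portfolios can be compared through majorization \citep{CHWZ,CHSZ}, and rescaled copies of one compound Poisson or infinitely divisible line through its L\'evy measure \citep{CHSZ,LiuMao}. To our knowledge, \eqref{eq:merger} has not been proved even for three independent Pareto risks with index one and arbitrary scales.

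\subsection{Contributions}

The paper makes three contributions.

First, we introduce the \emph{censoring gap} $W(x)=\E[\min(X,x)]-\E[X\mid X\le x]$ of a risk bounded below. Independent risks with non-decreasing censoring gaps satisfy \eqref{eq:single} (Theorem~\ref{thm:criterion}). The condition is invariant under translation. This matters because a large portfolio behaves like one heavy loss on top of a large, nearly deterministic amount.

Second, we prove that the condition is preserved by adding an independent super-Pareto risk, or any independent risk from a somewhat larger class (Theorem~\ref{thm:closure}). This gives the main result, Theorem~\ref{thm:merger}: inequality \eqref{eq:merger} holds for all independent super-Pareto risks, whatever their number and their laws. It also covers a class of infinitely divisible risks that includes compound Poisson lines with infinite-mean Pareto~(II) claims, a standard model for operational risk.

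Third, we determine the role of the claim counts when the claims are independent and Pareto~(II). For fixed or independent Poisson counts, infinite means are necessary and sufficient for \eqref{eq:merger}. For general counts they are not sufficient, and the exact threshold lies strictly inside the infinite-mean range (Theorem~\ref{thm:counts}). Table~\ref{tab:roadmap} collects these results.

\begin{table}[htb]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Claim counts & Condition for \eqref{eq:merger} & Result\\
\midrule
Fixed and positive & iff every $\alpha_j\le1$ & Cor.~\ref{cor:iff}\\
Independent Poisson & iff every $\alpha_j\le1$ & Cor.~\ref{cor:iff}\\
All joint laws, common index $\alpha$ & iff $\alpha\le\alpha^*$, where $0.7\le\alpha^*<0.75$ & Thm.~\ref{thm:counts}\\
\bottomrule
\end{tabular}
\caption{Mergers of $n\ge2$ lines. Line $j$ is a sum of Pareto~(II) claims of index $\alpha_j$. All claims are independent of one another and of the counts.}
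\label{tab:roadmap}
\end{table}

\subsection{Setting, notation and preliminaries}

A \emph{risk} is a real random variable $X$ that is bounded below. Its distribution function is $F_X$, its survival function is $\Fbar_X=1-F_X$, and its lower endpoint is $a_X$. We write $f_X$ for a density on $(a_X,\infty)$ and omit subscripts when no confusion can arise. As usual, $\VaR_p[X]=\inf\{x:F(x)\ge p\}$. The Pareto~(II) law with index $\alpha>0$ and scale $\theta>0$ has $\Fbar(x)=(1+x/\theta)^{-\alpha}$ for $x\ge0$.

\begin{definition}
A vector $(X_1,\dots,X_n)$ is \emph{VaR super-additive} if \eqref{eq:single} holds. It is \emph{merger super-additive} if \eqref{eq:merger} holds for all disjoint non-empty $J,K\subseteq\{1,\dots,n\}$.
\end{definition}

\begin{example}\label{ex:sum}
The sum of two independent Pareto~(II) risks with unit index and scale has
\[
\Fbar(x)=\frac2{x+2}+\frac{2\log(1+x)}{(x+2)^2}.
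\]
Hence $\Fbar(x)-2\Fbar(2x)\sim x^{-2}\log x$ as $x\to\infty$, and the same is true after any translation. So $2\Fbar(2x)\ge\Fbar(x)$ fails for large $x$. That inequality is necessary for complete subscalability ($x\Fbar(x)$ non-decreasing) and for inverted subadditivity ($\Fbar(1/x)$ sub-additive). It is also necessary for $F(2x)^2\le F(x)$, which is the margin condition of \citet{Mohammed} for two copies. Finally, $\cot(\pi\Fbar(x))=(x-\log x)/(2\pi)+O(1)$ is not concave, so the law is not super-Cauchy.
\end{example}

We use the following elementary bound twice. The decomposition behind it is that of \citet{Arab} and \citet{Vincent}.

\begin{lemma}\label{lm:basket}
Let $Y_1,Y_2\ge0$ be independent, let $t=t_1+t_2$ with $t_1,t_2>0$, and put $\pi_j=\P(Y_j>t_j)$. If $\P(Y_1>t)\ge\lambda\pi_1$ and $\P(Y_2>t)\ge(1-\lambda)\pi_2$ for some $\lambda\in[0,1]$, then
\[
\P(Y_1+Y_2>t)\ge\lambda\pi_1+(1-\lambda)\pi_2 .
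\]
\end{lemma}

\begin{proof}
The events $\{Y_1>t_1,Y_2>t_2\}$, $\{Y_1>t,Y_2\le t_2\}$ and $\{Y_1\le t_1,Y_2>t\}$ are disjoint, and each implies $Y_1+Y_2>t$. Their total probability is at least $\pi_1\pi_2+\lambda\pi_1(1-\pi_2)+(1-\lambda)\pi_2(1-\pi_1)$, which equals the stated bound.
\end{proof}

Section~\ref{sec:gap} proves the criterion, Section~\ref{sec:mergers} the closure and merger theorems, and Section~\ref{sec:counts} the threshold for general counts. Section~\ref{sec:conclusions} concludes. Computations with special functions are in the Appendix.

\section{The censoring gap and VaR super-additivity}\label{sec:gap}

For a risk $X$ and $x>a_X$, define
\[
I(x)=\E[(x-X)^+],\qquad e(x)=\frac{I(x)}{F(x)}=\E[x-X\mid X\le x],\qquad W(x)=\Fbar(x)\,e(x).
\]
Then $I(x)=\int_{a_X}^xF(t)\,\d t$ and $e=I+W$. In particular, $W(x)=\E[\min(X,x)]-\E[X\mid X\le x]$ is the difference between the censored and the truncated mean.

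\begin{definition}
A risk has an \emph{increasing censoring gap} (ICG) if $W$ is non-decreasing on $(a_X,\infty)$.
\end{definition}

Constants are ICG, and the property is invariant under translation and positive scaling. An atom at $a_X$ is allowed.

\begin{lemma}\label{lm:basic}
\leavevmode
\begin{itemize}
\item[(i)] A risk is ICG if and only if $F$ is locally absolutely continuous on $(a_X,\infty)$ and
\begin{equation}\label{eq:diff}
f(x)\,I(x)\le F(x)^2\,\Fbar(x)\qquad\text{for almost every }x>a_X .
\end{equation}
\item[(ii)] A weak limit of non-negative ICG risks is ICG.
\item[(iii)] If $X$ is ICG and $\xi:\mathbb R\to\mathbb R$ is non-decreasing and convex, then $\xi(X)$ is ICG.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The constant case is trivial. A non-constant ICG risk has $W>0$ just to the right of $a_X$, hence on all of $(a_X,\infty)$, and there $F/\Fbar=I/W$. The increments of $\log(F/\Fbar)$ therefore lie between $0$ and those of $\log I$, so $F$ is locally Lipschitz. Whenever $F$ is locally absolutely continuous, so is $W=I/F-I$, and $W'=\Fbar-fI/F^2$ almost everywhere. This proves both directions.

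(ii) The function $(x-\cdot)^+$ is bounded and continuous on $[0,\infty)$. Hence the censoring gaps converge at every continuity point $x>a_X$ of the limit law. The gap of the limit is right-continuous, so it is non-decreasing.

(iii) Assume that $\xi$ is not constant and put $Y=\xi(X)$. On $(a_Y,\infty)$ the inverse $x=\xi^{-1}(y)$ is locally bi-Lipschitz, and $F_Y(y)=F(x)$. For almost every such $y$ we have $f_Y(y)=f(x)/\xi'(x)$ and, by convexity, $I_Y(y)\le\xi'(x)I(x)$. Thus \eqref{eq:diff} passes to $Y$.
\end{proof}

The next lemma explains the definition. Above any threshold, an ICG risk overshoots at least as much as a Pareto~(II) variable of index one whose scale is an independent copy of the undershoot.

\begin{lemma}\label{lm:overshoot}
Let $X$ be ICG, let $F(x)>F(a_X)$, and let $U$ have the law of $x-X$ given $X\le x$. Then
\[
\Fbar(x+t)\ >\ \Fbar(x)\,\E\Big[\frac{U}{U+t}\Big],\qquad \forall t>0 .
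\]
\end{lemma}

\begin{proof}
Put $z=x+t$ and
\[
T(v)=\E\Big[\frac{v-X}{z-X}\,;\,X<v\Big],\qquad x\le v\le z .
\]
As $X$ has no atoms above $a_X$, the function $T$ is continuous, $T(z)=F(z)$, and $T'(v)=\E[(z-X)^{-1};X\le v]$ for $v<z$. Given $X\le v$, the variable $X$ is non-degenerate. Moreover $v-X$ is strictly decreasing in $X$, while $(z-X)^{-1}$ is strictly increasing. Their conditional covariance is therefore negative, which reads $T(v)<e(v)T'(v)$.

Since $I'/I=1/e$, the ratio $T/I$ is strictly increasing on $[x,z]$. So is $T\Fbar/F=W\,T/I$, because $W$ is positive and non-decreasing. Comparing its values at $x$ and $z$ gives the claim.
\end{proof}

\begin{theorem}\label{thm:criterion}
Independent ICG risks $X_1,\dots,X_n$ are VaR super-additive. The inequality is strict at level $p$ whenever $\P(X_i=a_{X_i})<p$ for at least two indices $i$.
\end{theorem}

\begin{proof}
Fix $p$ and put $x_i=\VaR_p[X_i]$. If $\P(X_i=a_{X_i})\ge p$, then $X_i\ge x_i$ almost surely, and the index $i$ may be discarded. If at most one index remains, there is nothing to prove. We may thus assume that $n\ge2$ and $\P(X_i=a_{X_i})<p$ for all $i$. Then $F_{X_i}(x_i)=p$ by Lemma~\ref{lm:basic}(i).

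Let $\Pi,\Pi_1,\dots,\Pi_n$ be iid with $\P(\Pi=0)=p$ and $\P(\Pi>t)=(1-p)/t$ for $t\ge1$. For positive weights summing to one,
\begin{equation}\label{eq:triggered}
\P\Big(\sum_iw_i\Pi_i>t\Big)\ge\P(\Pi>t),\qquad \forall t>0 .
\end{equation}
This is a case of \citet[Theorem~1(ii)]{CEW}. For two summands it also follows from Lemma~\ref{lm:basket} with $t_j=w_jt$ and $\lambda=w_1$, because $t\,\P(\Pi>t)$ is non-decreasing. The general case follows by induction.

Let $U_i>0$ have the law of $x_i-X_i$ given $X_i\le x_i$. Take all variables independent and set $Y_i=U_i(\Pi_i-1)$. For $t\le0$ we have $\P(Y_i>t)=\P(X_i-x_i>t)$. For $t>0$, Lemma~\ref{lm:overshoot} gives
\[
\P(Y_i>t)=(1-p)\,\E\Big[\frac{U_i}{U_i+t}\Big]<\P(X_i-x_i>t).
\]
Since $\P(Y_2+\dots+Y_n<0)>0$, it follows that
\[
\P\Big(\sum_i(X_i-x_i)>0\Big)\ge\P\Big(X_1-x_1+\sum_{i\ge2}Y_i>0\Big)>\P\Big(\sum_iY_i>0\Big).
\]
Condition on $U_1,\dots,U_n$ and apply \eqref{eq:triggered} with $w_i=U_i/\sum_jU_j$ and $t=1$. This shows that the last probability is at least $1-p$. Hence $\P(\sum_iX_i\le\sum_ix_i)<p$, that is, $\VaR_p[\sum_iX_i]>\sum_ix_i$.
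\end{proof}

\section{VaR super-additivity under mergers}\label{sec:mergers}

\subsection{Adding one risk}

\begin{definition}\label{def:elementary}
A risk $B$ is \emph{elementary} if the distribution function $G$ of $B-a_B$ is concave and smaller than one on $[0,\infty)$, and $G(y)/(y\Gbar(y))$ is non-increasing on $(0,\infty)$.
\end{definition}

Such a $G$ has a non-increasing left-continuous density $g$ on $(0,\infty)$. Taking the logarithmic derivative in the last condition gives
\begin{equation}\label{eq:odds}
y\,g(y)\le G(y)\Gbar(y),\qquad \forall y>0 .
\end{equation}
The following two-point consequence is the only way in which heaviness of $B$ enters the closure theorem.

\begin{lemma}\label{lm:twopoint}
If $B$ is elementary and $0<y\le z$, then
\[
y\,g(y)+y\,g(z)-2G(y)\Gbar(z)\ \le\ y\,g(y)\,(1-y/z)^2 .
\]
\end{lemma}

\begin{proof}
Put $r=y/z$, $\sigma=G(y)/G(z)$ and $\tau=\Gbar(z)/\Gbar(y)$. Then $\sigma,\tau\in(0,1]$, and $r\le\sigma\tau$ by Definition~\ref{def:elementary}. The claim is
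\[
r\,z\,g(z)+r(2-r)\,y\,g(y)\le2G(y)\Gbar(z).
\]
Both $r$ and $r(2-r)$ increase on $[0,1]$. Replacing $r$ by $\sigma\tau$ and using \eqref{eq:odds}, we bound the left side by $G(y)\Gbar(z)\{\tau+\sigma(2-\sigma\tau)\}$. The braces equal $\tau(1-\sigma^2)+2\sigma\le2-(1-\sigma)^2$.
\end{proof}

\begin{theorem}\label{thm:closure}
If $A$ is ICG, $B$ is elementary, and the two are independent, then $A+B$ is ICG.
\end{theorem}

\begin{proof}
Translate so that $a_A=a_B=0$. The distribution functions $\min\{G(y),y/(y+\varepsilon)\}$ are elementary and converge weakly to $G$ as $\varepsilon\downarrow0$. By Lemma~\ref{lm:basic}(ii), we may therefore assume that $G(0)=0$ and that $g$ is bounded. Then $S=A+B$ is absolutely continuous. We verify \eqref{eq:diff} for $S$ at a fixed $s>0$. After rescaling $A$, $B$ and $s$, we may assume $e_A(s)=1$.

\medskip\noindent\textit{Step 1: reformulation in terms of the undershoot of $A$.}
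Put $q=F_A(s)$ and $u=1-q$. Let $U,U'$ be independent, each with the law of $s-A$ given $A\le s$. Thus $0<U\le s$ and $\E[U]=1$. Write
\[
H(y)=\P(U\le y),\qquad m(y)=\E[\min(U,y)]=\int_0^y\Hbar(t)\,\d t,
\]
and
\[
\gamma=\E[G(U)]=\int_0^s\Hbar(y)g(y)\,\d y,\qquad \delta=\int_0^s(1-m(y))g(y)\,\d y .
\]
Then $F_S(s)=q\gamma$, $I_S(s)=q\delta$ and $f_S(s)=q\,\E[g(U)]$. We must show that
\begin{equation}\label{eq:goal}
\delta\,\E[g(U)]\le\gamma^2(1-q\gamma).
\end{equation}
For $0<y<s$ put
\[
P(y)=F_A(s-y)=q\Hbar(y),\qquad \ell(y)=e_A(s-y)=\frac{1-m(y)}{\Hbar(y)} .
\]
The inequality $W_A(s-y)\le W_A(s)$ reads $(1-P)\ell\le u$. Multiply it by $\Hbar$ and use $1-P=u+qH$ to obtain
\begin{equation}\label{eq:constraint}
H(y)\le\big(u+qH(y)\big)\,m(y).
\end{equation}
This also holds for $y\ge s$, where $H=m=1$. By Lemma~\ref{lm:basic}(i), $H$ has a density on $(0,s)$, and almost everywhere
\begin{equation}\label{eq:density}
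H'(y)=\frac{f_A(s-y)}q\le\frac{\Hbar(y)(1-P(y))}{\ell(y)}\le\frac{u\,\Hbar(y)}{\ell(y)^2}.
\end{equation}

\medskip\noindent\textit{Step 2: a bound for the density of the sum.}
Let $\mu$ be the finite measure on $(0,\infty)$ with $g(y)=\mu([y,\infty))$. Fubini's theorem gives $\E[g(U)]=\int H\,\d\mu$ and $\int m\,\d\mu=\gamma$. It also gives
\[
\int Hm\,\d\mu=\E\int_0^{U'}g(\max(t,U))\,\d t=\E\big[\min(U,U')g(U)+(G(U')-G(U))^+\big].
\]
Since $\gamma(1-\gamma)=\E[\Gbar(U)G(U')]$, we have $\int Hm\,\d\mu=\gamma(1-\gamma)+\E[k(U,U')]$, where
\[
k(y,z)=\min(y,z)g(y)+(G(z)-G(y))^+-\Gbar(y)G(z).
\]
For $y\le z$,
\[
k(y,z)+k(z,y)=y\,g(y)+y\,g(z)-2G(y)\Gbar(z).
\]
Lemma~\ref{lm:twopoint} and exchangeability of $(U,U')$ therefore yield
\[
\E[k(U,U')]\le\E[g(U)\kappa(U)],\qquad\text{where}\quad \kappa(y)=y\,\E\big[(1-y/U')^2\,;\,U'>y\big].
\]
Integrating \eqref{eq:constraint} against $\mu$ and using $u\gamma+q\gamma(1-\gamma)=\gamma(1-q\gamma)$, we conclude that
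\begin{equation}\label{eq:step2}
\E[g(U)]\le\gamma(1-q\gamma)+q\,\E[g(U)\kappa(U)].
\end{equation}

\medskip\noindent\textit{Step 3: a pointwise bound for the remainder.}
We claim that
\begin{equation}\label{eq:step3}
q\,\kappa(y)\le\ell(y)^2\,(1-\ell(y)),\qquad 0<y<s .
\end{equation}
Fix $y$, put $x=s-y$, and abbreviate $P=P(y)$ and $\ell=\ell(y)$. Let $R$ have the law of $x-A$ given $A\le x$, which is the law of $U'-y$ given $U'>y$. Then
\[
\E[R]=\ell,\qquad q\,\kappa(y)=yP\,\E\Big[\Big(\frac R{R+y}\Big)^2\Big].
\]

The ICG property first controls the variance of $R$. Since $I_A=(I_A+W_A)F_A$, $I_A(x)=P\ell$ and $W_A(x)=(1-P)\ell$,
\[
P\,\E[R^2]=2\int_0^xI_A(t)\,\d t\le I_A(x)^2+2W_A(x)I_A(x)=P(2-P)\ell^2 .
\]
Thus $\mathrm{Var}(R)\le(1-P)\ell^2$. Put $L=y+\ell$ and $\vartheta=y/L$. The concave function $r\mapsto r/(r+y)$ lies below its tangent at $\ell$, which is $(\ell+\vartheta(r-\ell))/L$. Squaring and taking expectations,
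\begin{equation}\label{eq:tangent}
q\,\kappa(y)\le\frac{y\,\ell^2}{L^2}\,P\big(1+\vartheta^2(1-P)\big).
\end{equation}

Next write $1-\ell=e_A(s)-e_A(x)=\eta y$. The function $t-e_A(t)=\E[A\mid A\le t]$ is non-decreasing, so $\eta\le1$. The ICG property gives $e_A(s)-e_A(x)\ge I_A(s)-I_A(x)\ge Py$, so $\eta\ge P$. Consequently $L=1+(1-\eta)y\ge1$ and $\vartheta^2\le\vartheta\le y$. The function $t\mapsto t(1+\vartheta^2(1-t))$ is non-decreasing on $[0,1]$, whence
\[
P\big(1+\vartheta^2(1-P)\big)\le\eta\big(1+\vartheta^2(1-\eta)\big)\le\eta L\le\eta L^2 .
\]
Inserting this in \eqref{eq:tangent} proves \eqref{eq:step3}.

\medskip\noindent\textit{Step 4: conclusion.}
A possible atom of $U$ at $s$ contributes nothing to the remainder, because $\kappa(s)=0$. By \eqref{eq:density} and \eqref{eq:step3},
\[
q\,\E[g(U)\kappa(U)]\le u\int_0^s\Hbar(y)(1-\ell(y))g(y)\,\d y=u(\gamma-\delta).
\]
Here $\gamma\ge\delta$ because $\ell\le1$, and $u\le1-q\gamma$. Hence \eqref{eq:step2} gives $\E[g(U)]\le(1-q\gamma)(2\gamma-\delta)$. Since $\delta(2\gamma-\delta)\le\gamma^2$, inequality \eqref{eq:goal} follows.
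\end{proof}

\begin{remark}
The ICG property strengthens monotonicity of $e$, which is the mirror image of decreasing mean residual life. For that classical class, closure under convolution with an increasing failure rate law is due to \citet{Kop}. Theorem~\ref{thm:closure} has the same asymmetric form. The additional difficulty is the factor $\Fbar$ in \eqref{eq:diff}, which carries the heavy tail.
\end{remark}

\subsection{The merger theorem}

\begin{definition}
A risk is \emph{admissible} if its law is a translate of a weak limit of finite sums of independent non-negative elementary risks.
\end{definition}

Independent sums and positive multiples of admissible risks are admissible. Passing to limits removes the requirement that the density be monotone.

\begin{proposition}\label{prop:admissible}
The following risks are admissible:
\begin{itemize}
\item[(a)] super-Pareto risks, in particular Pareto, Pareto~(II) and log-logistic risks of index at most one;
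\item[(b)] risks with $\E[e^{-\lambda X}]=\exp\{-\int_0^\infty(1-e^{-\lambda y})\nu(y)\,\d y\}$, where $\nu\not\equiv0$ is non-increasing and $y\bar\nu(y)$ is non-decreasing, with $\bar\nu(y)=\int_y^\infty\nu(t)\,\d t$;
\item[(c)] compound Poisson risks whose claim law $G$ has a non-increasing density on $(0,\infty)$ with $y\Gbar(y)$ non-decreasing;
\item[(d)] positive stable risks, and inverse gamma risks of index at most one.
\end{itemize}
\end{proposition}

\begin{proof}
(a) After translating the lower endpoint to zero, a super-Pareto law has $1/\Gbar$ finite and concave on $[0,\infty)$ \citep[Proposition~1]{CEW}. So the odds $o=G/\Gbar$ are non-negative and concave. Hence $o(y)/y$ is non-increasing and $G=o/(1+o)$ is concave, and the risk is elementary.

(b) Take $\nu$ left-continuous. The hypotheses give $\nu>0$ and $y\nu(y)\le\bar\nu(y)$ everywhere. For $k\ge1$ choose an integer $N_k\ge(k^2+1)\bar\nu(1/k)$, and set
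\[
\Gbar_k(y)=\bar\nu(y+1/k)/N_k,\qquad 0\le y\le k .
\]
On this interval $G_k$ is concave, and
\[
y\,g_k(y)\le\frac{y}{y+1/k}\,\Gbar_k(y)\le\frac{k^2}{k^2+1}\,\Gbar_k(y)\le G_k(y)\Gbar_k(y).
\]
Beyond $k$, continue the odds $o_k=G_k/\Gbar_k$ linearly, with slope equal to their left derivative at $k$. This slope lies in $(0,o_k(k)/k]$. The resulting $G_k$ is a concave distribution function on $[0,\infty)$ with $o_k(y)/y$ non-increasing. It is therefore the law of an elementary risk $B_k\ge0$. For $\lambda>0$,
\[
N_k\big(1-\E[e^{-\lambda B_k}]\big)=\lambda\int_0^\infty e^{-\lambda y}N_k\Gbar_k(y)\,\d y\ \longrightarrow\ \lambda\int_0^\infty e^{-\lambda y}\bar\nu(y)\,\d y .
\]
Here we use monotone convergence on $(0,k)$ and the bound $N_k\Gbar_k\le\bar\nu(k)$ beyond $k$. The limit equals $-\log\E[e^{-\lambda X}]$ and $N_k\to\infty$. So the sum of $N_k$ independent copies of $B_k$ converges in law to $X$.

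Part (c) is the case of (b) in which $\nu$ is integrable. Positive stable laws have $\nu(y)=cy^{-1-\alpha}$ with $0<\alpha<1$. Inverse gamma laws of index at most one satisfy (b) by Appendix~\ref{app:gamma}.
\end{proof}

\begin{theorem}[Merger theorem]\label{thm:merger}
Independent admissible risks $X_1,\dots,X_n$ are merger super-additive. In particular, this holds for any independent collection drawn from Proposition~\ref{prop:admissible}. Inequality \eqref{eq:merger} is strict whenever $p$ exceeds the masses that $S_J$ and $S_K$ place at their lower endpoints, and hence for every $p$ when the risks are continuous.
\end{theorem}

\begin{proof}
Start from the constant $0$ and apply Theorem~\ref{thm:closure} repeatedly. This shows that every finite sum of independent elementary risks is ICG. By Lemma~\ref{lm:basic}(ii), every admissible risk is ICG. For disjoint $J$ and $K$, the sums $S_J$ and $S_K$ are independent and admissible, so Theorem~\ref{thm:criterion} applies to the pair.
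\end{proof}

\begin{remark}
The same proof allows one arbitrary ICG risk in each of the two portfolios. By Lemma~\ref{lm:basic}(iii), the merging parties may also hold non-decreasing convex functions of their portfolios, such as stop-loss covers $(S_J-d)^+$.
\end{remark}

\subsection{Sharpness of the conditions}

In the standard parametric models, the merger theorem is a characterization.

\begin{corollary}\label{cor:iff}
Let $X_1,\dots,X_n$, $n\ge2$, be independent and non-degenerate. Suppose that each $X_i$ is Pareto, log-logistic or inverse gamma, or is a sum of a fixed or a Poisson number of iid Pareto~(II) claims. Then the vector is merger super-additive if and only if every $X_i$ has infinite mean.
\end{corollary}

\begin{proof}
In each family the mean is infinite exactly when the index is at most one, and the risk is then admissible. For the converse we use \citet[Section~3.5]{Mohammed}: a VaR super-additive vector of non-degenerate risks with lower endpoints zero and at most one infinite mean is co-monotonic. If some $X_i$ had finite mean, a translate of the pair $(X_i,X_j)$, $j\ne i$, would thus be co-monotonic. This contradicts independence.
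\end{proof}

Further necessary conditions come from making claims rare.

\begin{lemma}\label{lm:rare}
Let $Y_1,Y_2\ge0$, and let $t=t_1+t_2$ with $t_j>0$ and $\P(Y_j>t_j)>0$. Suppose that
\[
c:=\frac{\P(Y_1>t)}{\P(Y_1>t_1)}+\frac{\P(Y_2>t)}{\P(Y_2>t_2)}<1 .
\]
Let $L_1,L_2$ be independent compound sums, where $L_j$ has claims distributed as $Y_j$ and a Bernoulli or Poisson count of mean $\varepsilon/\P(Y_j>t_j)$. Then $(L_1,L_2)$ is not VaR super-additive for small $\varepsilon>0$.
\end{lemma}

\begin{proof}
Two or more claims occur with probability $O(\varepsilon^2)$. Hence $\P(L_j>t_j)=\varepsilon+O(\varepsilon^2)$ and $\P(L_1+L_2>t)=c\varepsilon+O(\varepsilon^2)$. At the level $p=1-(1+c)\varepsilon/2$ we get $\VaR_p[L_j]>t_j$ and $\VaR_p[L_1+L_2]\le t$.
\end{proof}

\begin{proposition}\label{prop:poisson}
Let $G$ be a claim law with a non-increasing density on $(0,\infty)$. The following are equivalent:
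\begin{itemize}
\item[(i)] $y\Gbar(y)$ is non-decreasing;
\item[(ii)] every compound Poisson line with claim law $G$ forms a VaR super-additive pair with every independent compound Poisson line whose claims are Pareto~(II) of index one.
\end{itemize}
\end{proposition}

\begin{proof}
Theorem~\ref{thm:merger} gives (i)$\Rightarrow$(ii). If (i) fails, then $\Gbar(t)/\Gbar(t_1)<t_1/t$ for some $0<t_1<t$. Put $t_2=t-t_1$. For Pareto~(II) claims of index one and scale $\theta$, the second ratio in Lemma~\ref{lm:rare} is $(t_2+\theta)/(t+\theta)$. It tends to $t_2/t$ as $\theta\downarrow0$, so $c<1$ for small $\theta$.
\end{proof}

\section{Lines with general claim counts}\label{sec:counts}

We now allow any claim counts. Let
\begin{equation}\label{eq:lines}
L_j=\sum_{k=1}^{N_j}X_{j,k},\qquad j=1,\dots,n .
\end{equation}
The claims $X_{j,k}$ are independent and Pareto~(II), with index $\alpha_j$ and scale $\theta_j$. The count vector $(N_1,\dots,N_n)$ is independent of the claims and otherwise arbitrary.

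For $0<\beta<1$, let $Z_\beta$ be positive stable, with $\E[e^{-\lambda Z_\beta}]=e^{-\lambda^\beta}$ and survival function $\Fbar_\beta$. We use standard facts about these laws from \citet{Zolotarev}. Put
\[
\rho_\beta(w)=\inf_{x>0}\frac{\Fbar_\beta(x/w)}{\Fbar_\beta(x)},\qquad
\mathcal B=\big\{\beta\in(0,1):\ \rho_\beta(w)+\rho_\beta(1-w)\ge1\ \ \forall w\in(0,1)\big\},
\]
and define $\alpha^*=\sup\mathcal B$.

\begin{lemma}\label{lm:stable}
\leavevmode
\begin{itemize}
\item[(i)] $\mathcal B=(0,\alpha^*]$ and $0.7\le\alpha^*<0.75$.
\item[(ii)] If $\frac12\le\beta<1$ and $\alpha\le\beta$, then a Pareto~(II) variable of index $\alpha$ has the law of $VZ_\beta$ for some $V>0$ independent of $Z_\beta$.
\end{itemize}
\end{lemma}

\noindent The proof is given in Appendix~\ref{app:stable}.

\begin{theorem}\label{thm:counts}
Consider the model \eqref{eq:lines}.
\begin{itemize}
\item[(i)] If $\alpha_j\le\alpha^*$ for all $j$, then $(L_1,\dots,L_n)$ is merger super-additive for every joint law of the counts.
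\item[(ii)] For every $\alpha>\alpha^*$ there are two independent lines, with bounded counts and claims of index $\alpha$ and unit scale, that are not VaR super-additive.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take $\beta=\alpha^*$. By Lemma~\ref{lm:stable}(ii), write $X_{j,k}=V_{j,k}Z_{j,k}$ with all factors independent and $Z_{j,k}\eqd Z_\beta$. Let $Y_1$ and $Y_2$ be the totals of two disjoint groups of lines. Given the counts and the $V_{j,k}$, these totals are independent, and by stability each has the law of a non-negative multiple of $Z_\beta$.

Fix $p$, and put $t_j=\VaR_p[Y_j]$ and $t=t_1+t_2$. If $t_1t_2=0$, the claim follows from monotonicity of VaR. Otherwise $\P(Y_j>t_j)=1-p$, because $Y_j$ has no atoms in $(0,\infty)$. Since $\beta\in\mathcal B$, Lemma~\ref{lm:basket} applies conditionally with the non-random weight $\lambda=\rho_\beta(t_1/t)$. Taking expectations gives $\P(Y_1+Y_2>t)\ge1-p$. The distribution function of $Y_1+Y_2$ is strictly increasing on $(0,\infty)$, so $\VaR_p[Y_1+Y_2]\ge t$.

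(ii) Let $T_k$ be a sum of $k$ claims. It suffices to verify the hypothesis of Lemma~\ref{lm:rare} for some $Y_j=T_{k_j}$. With Bernoulli counts, that lemma then produces independent lines with $N_j\in\{0,k_j\}$.

Let $\alpha^*<\alpha<1$. As $\alpha\notin\mathcal B$, there are $x_1,x_2>0$ and $w_1,w_2>0$ with $w_1+w_2=1$ and
\[
\sum_{j=1}^2\frac{\Fbar_\alpha(x_j/w_j)}{\Fbar_\alpha(x_j)}<1 .
\]
By the stable limit theorem, $k^{-1/\alpha}T_k$ converges in law to $bZ_\alpha$ for some $b>0$. Take $t_j=w_jt$ and $k_j=\lfloor(t_j/(bx_j))^\alpha\rfloor$. Then $T_{k_j}/t_j$ converges in law to $Z_\alpha/x_j$ as $t\to\infty$. The constant $c$ of Lemma~\ref{lm:rare} therefore converges to the displayed sum.

If $\alpha\ge1$, then $T_k/d_k\to1$ in probability, where $d_k=k\log k$ for $\alpha=1$ and $d_k=k/(\alpha-1)$ for $\alpha>1$. With $k_1=k_2=k$ and $t_1=t_2=3d_k/4$ we get $c\to0$.
\end{proof}

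\section{Conclusions}\label{sec:conclusions}

For independent super-Pareto risks, the diversification penalty persists however much pooling has already taken place. No merger of disjoint portfolios lowers VaR, at any level. The same is true of independent compound Poisson lines with infinite-mean Pareto~(II) claims. The reason is that an increasing censoring gap, unlike the classes in Example~\ref{ex:sum}, survives the addition of such risks.

The claim counts cannot be ignored. For Pareto~(II) claims with index in $(\alpha^*,1]$, the mean is infinite, yet suitable independent counts make a merger strictly beneficial at some level. For indices at most $\alpha^*$, no count vector independent of the claims can do so.

Several questions remain open. We have not shown that Fr\'echet laws of index below one are admissible. Compound Poisson lines whose claims are bounded away from zero fall outside Proposition~\ref{prop:admissible}. We have no closed form for $\alpha^*$. Finally, our portfolios are disjoint. The analogue of \eqref{eq:merger} for overlapping portfolios of independent infinite-mean Pareto risks would say that VaR is concave in the exposures, and we do not know whether it holds.

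\appendix
\section{Computations with special functions}

\subsection{Inverse gamma laws}\label{app:gamma}

Let $\Gamma_\alpha$ be a standard gamma variable with shape $\alpha\in(0,1]$. Put $M(t)=J_\alpha(t)^2+Y_\alpha(t)^2$, where $J_\alpha$ and $Y_\alpha$ are the Bessel functions. The Laplace transform of $1/(4\Gamma_\alpha)$ is proportional to $\lambda^{\alpha/2}K_\alpha(\sqrt\lambda)$. By the formula of \citet{Grosswald}, its negative logarithmic derivative is
\[
\frac{K_{\alpha-1}(\sqrt\lambda)}{2\sqrt\lambda\,K_\alpha(\sqrt\lambda)}=\frac2{\pi^2}\int_0^\infty\frac{\d t}{(\lambda+t^2)\,t\,M(t)} .
\]
So the transform has the form in Proposition~\ref{prop:admissible}(b), with the decreasing function
\[
\nu(y)=\frac2{\pi^2y}\int_0^\infty\frac{e^{-t^2y}}{t\,M(t)}\,\d t .
\]
Nicholson's formula \citep[\S13.73]{Watson} states that $M(t)=\frac8{\pi^2}\int_0^\infty K_0(2t\sinh w)\cosh(2\alpha w)\,\d w$. Substituting $v=t\sinh w$ gives
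\[
D(t):=t^2M(t)=\frac{16}{\pi^2}\int_0^\infty vK_0(2v)\,\frac{\cosh(2\alpha w)}{\sinh(2w)}\,\d v,\qquad w=\operatorname{arsinh}(v/t).
\]
For $\alpha\le1$ the hyperbolic ratio decreases in $w$, so $D$ is increasing. Therefore
\[
y^2\nu(y)=\frac2{\pi^2}\int_0^\infty\frac{v\,e^{-v^2}}{D(v/\sqrt y)}\,\d v
\]
is increasing in $y$. It follows that $\bar\nu(y)\ge y^2\nu(y)\int_y^\infty t^{-2}\,\d t=y\nu(y)$. Thus $y\bar\nu(y)$ is non-decreasing.

\subsection{Proof of Lemma~\ref{lm:stable}}\label{app:stable}

\noindent\textit{Structure of $\mathcal B$.}
For $\alpha<\beta$ we have $Z_\alpha\eqd Z_\beta Z_{\alpha/\beta}^{1/\beta}$ with independent factors. Conditioning on the second factor gives $\rho_\alpha\ge\rho_\beta$. So $\beta\in\mathcal B$ implies $(0,\beta]\subseteq\mathcal B$. Moreover, $\beta\in\mathcal B$ means that
\[
\frac{\Fbar_\beta(x_1/w)}{\Fbar_\beta(x_1)}+\frac{\Fbar_\beta(x_2/(1-w))}{\Fbar_\beta(x_2)}\ge1\qquad\text{for all }x_1,x_2>0,\ w\in(0,1).
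\]
The left side is continuous in $\beta$, so $\mathcal B$ is closed in $(0,1)$. For part (i) it remains to show that $0.7\in\mathcal B$ and $0.75\notin\mathcal B$.

\medskip\noindent\textit{The value $\beta=0.7$.}
We show that $x\Fbar_\beta(x)$ is non-decreasing, which gives $\rho_\beta(w)\ge w$. The reduction to complete monotonicity follows an idea of \citet{Simon12}. The derivative of $x\Fbar_\beta(x)$ has Laplace transform
\[
\frac{h(\lambda)}\lambda=\int_0^1h'(t\lambda)\,\d t,\qquad h(\lambda)=1-(1+\beta\lambda^\beta)e^{-\lambda^\beta}.
\]
By Bernstein's theorem it suffices that $h'$ be completely monotone. For this it suffices that $-(\log h')'$ be completely monotone. With $c=(1-\beta)/\beta$ we have $h'(\lambda)=\beta^2\lambda^{\beta-1}(\lambda^\beta+c)e^{-\lambda^\beta}$, and so
\[
-\frac1\beta(\log h')'(\lambda)=\frac c\lambda+\lambda^{\beta-1}-\frac{\lambda^{\beta-1}}{\lambda^\beta+c}
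=\int_0^\infty e^{-\lambda x}\Big\{c+\frac{x^{-\beta}}{\Gamma(1-\beta)}-E_\beta(-cx^\beta)\Big\}\d x .
\]
Here $E_\beta$ is the Mittag-Leffler function. It satisfies $E_\beta(-y)\le(1+y/\Gamma(1+\beta))^{-1}$ for $y\ge0$ \citep{Simon14}. By the Cauchy--Schwarz inequality,
\[
\Big(c+\frac{x^{-\beta}}{\Gamma(1-\beta)}\Big)\Big(1+\frac{cx^\beta}{\Gamma(1+\beta)}\Big)\ge c\Big(1+\sqrt{\frac{\sin\pi\beta}{\pi\beta}}\Big)^2 .
\]
At $\beta=0.7$ the right side exceeds $\frac37(1.6)^2>1$. The expression in braces is thus non-negative, as required.

\medskip\noindent\textit{The value $\beta=0.75$.}
The convergent series for the stable tail reads
\[
\pi\Fbar_{3/4}(x)=\sum_{k\ge1}c_k\sin\Big(\frac{\pi k}4\Big)x^{-3k/4},\qquad c_k=\frac{\Gamma(3k/4)}{k!}.
\]
Choose $x$ with $x^{-3/4}=1.2$. To four decimals, the first twelve terms sum to $1.7867$ at $x$ and to $0.8850$ at $2x$. Log-convexity of $\Gamma$ gives $c_{k+1}/c_k\le(3k/4)^{3/4}/(k+1)\le0.4$ for $k\ge12$, and $c_{12}=8!/12!$. Both remainders are therefore at most $c_{12}(1.2)^{12}\cdot0.48/0.52<0.001$ in absolute value. Hence $2\Fbar_{3/4}(2x)<\Fbar_{3/4}(x)$, so $\rho_{3/4}(\frac12)<\frac12$. This completes part (i).

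\medskip\noindent\textit{Part (ii).}
A Pareto~(II) variable has the law of $\theta\Gamma_1/\Gamma_\alpha$ with independent gamma variables. For $\alpha<\beta$, $\Gamma_\alpha$ has the law of $\Gamma_\beta$ times an independent beta variable. It thus suffices to factorize $1/\Gamma_\beta$, which we do by a standard Mellin transform argument. For $y\ge0$ we have $\E[Z_\beta^{-y}]=\Gamma(1+y/\beta)/\Gamma(1+y)$. Malmst\'en's formula is
\[
\log\frac{\Gamma(a+y)}{\Gamma(a)}=y\,\frac{\Gamma'(a)}{\Gamma(a)}+\int_0^\infty(e^{-yt}-1+yt)\frac{e^{-at}}{t(1-e^{-t})}\,\d t .
\]
Applying it to the three gamma factors gives, for some constant $C$,
\[
\log\frac{\E[\Gamma_\beta^{\,y}]}{\E[Z_\beta^{-y}]}
=Cy+\int_0^\infty(e^{-yt}-1+yt)\,\frac{e^{-t}-e^{-2\beta t}}{t(1-e^{-t})(1-e^{-\beta t})}\,\d t .
\]
For $\beta\ge\frac12$ the last fraction is non-negative and is a L\'evy density. The right side therefore equals $\log\E[V^{-y}]$ for some $V>0$ with $\log V$ infinitely divisible. Uniqueness of Mellin transforms yields $1/\Gamma_\beta\eqd VZ_\beta$. \qed

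\end{document}
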